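# ON THE CONVERGENCE OF STATIONARY POINTS IN THE METHOD OF LEAST SQUARES FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langenbach proved that approximate solutions of a strongly monotone equation converge if their residuals tend to zero. The least-squares system, however, expresses only stationarity of a nonconvex function. We give a convergence criterion which contains his theorem. We verify it for strongly monotone quasilinear Dirichlet problems in a convex plane polygon, with smooth uniformly elliptic coefficients subject to global derivative bounds, data in $L^p$ for some $p>2$, and Argyris elements on shape-regular meshes. In this setting every sequence of stationary points with *bounded* residuals converges in $H^1$ to the solution, however large the nonlinearity. Below a mesh-independent level of the residual, the stationary point is unique on fine meshes. An example shows that convergence can fail for general complete coordinate systems.

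**1.** We study the equation
$$Pu=f \tag{1.1}$$
in a real Hilbert space $H$. The operator $P$ is defined on a linear subset $D_P$ of a Hilbert space $H_1\subset H$, and for $u,v\in D_P$
$$(Pu-Pv,u-v)_H\ge\gamma^2\|u-v\|_{H_1}^2,\qquad \gamma>0, \tag{B}$$
$$\|u\|_H\le K\|u\|_{H_1}. \tag{C}$$
Langenbach $^{(1)}$ showed that a sequence $u_n$ converges in $H_1$ if its residuals $r_n=Pu_n-f$ tend to zero in $H$. To find such a sequence one minimizes the residual on finite-dimensional subspaces $V_n\subset D_P$. This leads to the system
$$u_n\in V_n,\qquad (Pu_n-f,\,P'(u_n)v)_H=0\quad\text{for all }v\in V_n, \tag{1.2}$$
where $P'$ is the Gâteaux differential. Every local minimum and every saddle point of the residual satisfies (1.2), and Langenbach's theorem does not tell us whether these converge.

Later work has left this difficulty in place. Global minimizers are treated in $^{(2)}$ and, with two-sided error bounds for monotone problems, in $^{(3)}$. For a related minimal residual method, stationary points are shown in $^{(4)}$ to be quasi-optimal if they are already close to the solution; this closeness is named there as an open question. The results of $^{(5,6)}$ also require closeness or smallness. In $^{(7)}$ global convergence is obtained by linearizing first, so that (1.2) does not arise. Spurious stationary points are studied in $^{(8)}$, where it is noted that the dense-range criterion for excluding them cannot hold in a finite-dimensional trial space.

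In this note we keep the formulation of $^{(1)}$ and weaken the hypothesis $r_n\to0$. For the quasilinear elliptic example of $^{(1)}$, in the plane and with finite elements, we replace it by boundedness of $r_n$ for solutions of (1.2). This is Theorem 2, our main result. The general criterion behind it is elementary.

Let $T_n=P'(u_n)V_n$, and let $\Pi_n$ be the orthogonal projector of $H$ onto $T_n$. If $P$ has no linear differential along $V_n$, take $T_n=\{0\}$. Put
$$\delta_n=\sup\{\|w-\Pi_nw\|_H:\ w\in D_P,\ \|w\|_{H_1}\le1\},\qquad \mathcal E_n=K\|\Pi_nr_n\|_H+\delta_n\|r_n\|_H .$$

**Theorem 1.** *Let (B) and (C) hold, and let the elements $u_n\in V_n$ satisfy*
$$\mathcal E_n\to0. \tag{A$'$}$$
*Then $u_n$ converges in $H_1$. If (1.1) has a solution $u\in D_P$, then $\gamma^2\|u-u_n\|_{H_1}\le\mathcal E_n$.*

**Proof.** For $w\in D_P$,
$$|(r_n,w)_H|=|(\Pi_nr_n,w)_H+(r_n,w-\Pi_nw)_H|\le\mathcal E_n\|w\|_{H_1}.$$
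With $w=u_n-u_m$, condition (B) gives $\gamma^2\|u_n-u_m\|_{H_1}\le\mathcal E_n+\mathcal E_m$. With $w=u_n-u$ it gives the error bound. ∎

This is a duality argument of Aubin–Nitsche type. Since $\delta_n\le K$, we have $\mathcal E_n\le2K\|r_n\|_H$, so Theorem 1 contains Theorem 1 of $^{(1)}$. For solutions of (1.2) we have $\Pi_nr_n=0$, and the constant $K$ in Langenbach's error estimate is replaced by $\delta_n$. Bounded residuals therefore suffice if $\delta_n\to0$. The difficulty is to prove this, because $T_n$ depends on the unknown point $u_n$.

**2. Examples.** Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, and consider
$$Pu\equiv-\operatorname{div}a(x,\nabla u)+b(x,u)=f,\qquad u|_{\partial\Omega}=0. \tag{2.1}$$
Let $a\in C^3(\bar\Omega\times\mathbb R^2;\mathbb R^2)$ and $b\in C^2(\bar\Omega\times\mathbb R)$, and write $A=\partial a(x,\xi)/\partial\xi$. We assume
$$A\zeta\cdot\zeta\ge\mu|\zeta|^2,\qquad |A|+|\partial_xA|+|\partial_\xi A|\le M,\qquad -b_0\le b_u\le M, \tag{2.2}$$
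where $0\le b_0<\mu\lambda_\Omega$ and $\lambda_\Omega$ is the first Dirichlet eigenvalue of $-\Delta$. The matrix $A$ need not be symmetric, and $M/\mu$ is arbitrary.

Take $H=L^2$, $H_1=H_0^1$ and $D_P=X=H^2\cap H_0^1$. Conditions (B) and (C) follow from (2.2) and Friedrichs' inequality. We write $\|\cdot\|_q$ for the $L^q$ norm and put $Y_q=W^{2,q}\cap H^1_0$. For $u\in X$ and $v\in X\cap W^{1,\infty}$,
$$Pu=-A(x,\nabla u):D^2u+g(x,u,\nabla u),\qquad g=b-\textstyle\sum_i\partial_{x_i}a_i, \tag{2.3}$$
$$\begin{aligned}P'(u)v&=-\operatorname{div}(A\nabla v)+b_uv\\&=-A:D^2v-(\partial_\xi A\,\nabla v):D^2u+g_\xi\cdot\nabla v+g_uv.\end{aligned} \tag{2.4}$$
The derivatives $g_\xi$ and $g_u$ are bounded.

Take a sequence of conforming triangulations of $\Omega$ whose angles are at least $\vartheta>0$ and whose largest diameters tend to zero. They need not be nested or quasi-uniform. Let $V_n$ consist of the Argyris functions vanishing on $\partial\Omega$. These are the $C^1$ piecewise quintics with single-valued second derivatives at the vertices.

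**Theorem 2.** *Let $\Omega$, $a$, $b$, $V_n$ be as above, and let $f\in L^p$, $p>2$. Let $u_n$ be any solutions of (1.2) with*
$$\sup_n\|Pu_n-f\|_2<\infty .$$
*Then $\delta_n\to0$, and condition (A′) holds. The sequence $u_n$ converges to the unique solution $u\in X$ of (2.1), weakly in $H^2$ and strongly in $W^{1,s}$ for every $s<\infty$. The same is true if $u_n$ satisfies (1.2) with $f$ replaced by $f_n$, where $f_n\to f$ in $L^p$.*

The hypothesis holds for the stationary points reached from zero by any method that does not increase the residual. By the Hahn–Banach theorem, the last assertion allows an error $o(1)\|P'(u_n)v\|_{p/(p-1)}$ in (1.2).

The obstacle is the term in (2.4) containing $D^2u$. Its product with $r_n$ is bounded only in $L^1$, as in the theory of harmonic maps of surfaces. From that theory we borrow the plan of Sacks and Uhlenbeck $^{(9)}$: regularity where the energy is small, concentration at finitely many points, and removal of these points by an identity of Pohozaev type. For limits of discrete harmonic maps see $^{(10)}$.

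**Proof.** We treat the data $f_n$ from the start. Put
$$A_n=A(x,\nabla u_n),\qquad L_n=P'(u_n),\qquad F_n=1+|f_n|+|u_n|+|\nabla u_n|.$$
We may lower $p$, keeping $p>2$, and we write $\sigma=1-2/p$. In steps 1°–4° the constants depend only on $\Omega,a,b,p,\vartheta$.

*1°. Linear estimates.* Call a measurable matrix field $G$ elliptic if $G\zeta\cdot\zeta\ge\mu|\zeta|^2$ and $|G\zeta|\le M|\zeta|$. We recall the argument of Cordes and Campanato $^{(12)}$.

On a convex polygon, $\|D^2v\|_2=\|\Delta v\|_2$ for $v\in X$, and $\Delta:Y_q\to L^q$ is an isomorphism for $q\ge2$ near $2$ ($^{(11)}$, Ch. 4). By interpolation, the norm of $D^2\Delta^{-1}$ in $L^q$ is at most $1+o(1)$ as $q\to2$. Let $G_s$ be the symmetric part of $G$, with eigenvalues $\lambda_1,\lambda_2$, and put $t=\operatorname{tr}G_s/|G_s|^2$. In the Frobenius norm,
$$|I-tG_s|^2=\frac{(\lambda_1-\lambda_2)^2}{\lambda_1^2+\lambda_2^2}\le\text{const}<1 .$$
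After lowering $p$, a Neumann series shows that $v\mapsto G:D^2v$ is an isomorphism of $Y_q$ onto $L^q$ for $2\le q\le p$. In particular, on every convex polygon,
$$\|D^2v\|_2\le C_0\|G:D^2v\|_2,\qquad v\in X. \tag{2.5}$$

We need two consequences.

(a) If $G\in W^{1,q}$ is elliptic, $2<q\le p$, and $c\ge-b_0$ is bounded, then $v\mapsto-\operatorname{div}(G\nabla v)+cv$ maps $Y_q$ onto $L^q$. Indeed, this operator is injective by coercivity. It is a compact perturbation of an isomorphism, since $Y_q$ embeds compactly in $C^1(\bar\Omega)$.

(b) By (B), (2.3) and (2.5), $\|v\|_{H^2}\le C(1+\|Pv\|_2)$ for $v\in X$. If also $Pv\in L^q$ with $2<q\le p$, then $v\in Y_q$, because $g(x,v,\nabla v)\in L^q$.

By (b), $u_n$ is bounded in $H^2$ and $F_n$ is bounded in $L^p$. Also by (b), the residual attains its minimum on $V_n$, and this minimum is at most $\|P0-f\|_2$. Thus sequences satisfying the hypothesis exist.

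*2°. Finite element estimates.* Let $I_n$ be the Argyris interpolation operator. It acts triangle by triangle and preserves zero boundary values. On a triangle $T$ of diameter $h_T$ it satisfies ($^{(13)}$, §6.1)
$$\|D^m(I_nw-w)\|_{L^q(T)}\le Ch_T^{6-m}\|D^6w\|_{L^q(T)},\qquad m\le2,\quad 2\le q\le\infty.$$
Let $y$ be an Argyris function, let $|D^j\eta|\le Cs^{-j}$ for $j\le6$, and let $h_T\le Cs$. Since $D^6y=0$ on $T$, Leibniz' rule and inverse inequalities give the superapproximation estimate (cf. $^{(14)}$)
$$\|D^m(I_n(\eta y)-\eta y)\|\le Ch_T^{2-m}\,\frac{h_T}{s}\big(\|D^2y\|+s^{-1}\|\nabla y\|+s^{-2}\|y\|\big), \tag{2.6}$$
with all norms in $L^q(T)$. One more inverse inequality bounds the right side by
$$Ch_T^{2-m}\big(s^{-1}\|\nabla y\|+s^{-2}\|y\|\big). \tag{2.7}$$

Every $v\in Y_q$, $2<q\le p$, is a limit in $W^{2,q}$ of elements of $V_n$. It suffices to approximate $v$ by smooth functions vanishing on $\partial\Omega$. At a corner both $v$ and $\nabla v$ vanish. By Morrey's inequality, cutting $v$ off in a disc of radius $\varepsilon$ about the corner changes it by $o(1)$ in $W^{2,q}$. Away from the corners we use a partition of unity, odd reflection and mollification.

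*3°. A reverse Hölder inequality.* Write $\Omega(z,s)=\Omega\cap B(z,s)$. Fix $\rho_0\le1$ so small that every side of $\Omega$ is longer than $2\rho_0$ and a disc of radius $\rho_0$ meets at most two sides, which are then adjacent.

We claim that there are $\Lambda$ and $C$ with the following property. Let $z\in\bar\Omega$, $\Lambda s\le\rho_0$, and suppose that the oscillation of $\nabla u_n$ on $\Omega'=\Omega(z,\Lambda s)$ is at most $\kappa\in(0,1]$. Then
$$\int_{\Omega(z,s)}|D^2u_n|^2\le C\kappa E^2+\frac C\kappa\big(E_1^2+\|F_n\|_{L^2(\Omega')}^2\big), \tag{2.8}$$
where $E=\|D^2u_n\|_{L^2(\Omega')}$ and $E_1=s^{-1}\|D^2u_n\|_{L^1(\Omega')}$.

By the angle condition, the triangles touching a given triangle $T$ are bounded in number and comparable to $T$ in size. They cover all points of $\Omega$ within distance $c_0h_T$ of $T$. Put $N=4/c_0$, $s'=(N+2)s$ and $\Lambda=2(N+2)$.

Suppose first that $\Omega(z,2s)$ meets a triangle with $h_T\ge Ns$. Then $\Omega(z,s)$ meets a bounded number of triangles, and each of them contains a disc of radius $cs$ inside $B(z,2s)$. On each of them $D^2u_n$ is a cubic polynomial. Hence $|D^2u_n|\le Cs^{-1}E_1$ on $\Omega(z,s)$, and (2.8) follows.

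Now suppose that all triangles meeting $\Omega(z,2s)$ have $h_T<Ns$. They then lie in $B(z,s')$. Let $\bar\xi$ be the mean of $\nabla u_n$ over $\Omega'$. Choose an affine function $\ell$ according to the number of sides of $\Omega$ meeting $B(z,s')$:

- if there are none, $\nabla\ell=\bar\xi$ and $u_n-\ell$ has mean zero on $\Omega'$;
- if there is one, $\ell$ vanishes on it and $\nabla\ell$ is the normal component of $\bar\xi$;
- if there are two, $\ell=0$.

The set $\Omega'$ is convex and contains a disc of radius $cs$. The Sobolev–Poincaré and trace inequalities therefore give
$$\|\nabla u_n-\bar\xi\|_{L^2(\Omega')}+\|\nabla u_n-\bar\xi\|_{L^1(\partial\Omega')}\le CsE_1 .$$
Each side in question shares a segment of length $s'$ with $\partial\Omega'$, and the tangential derivative of $u_n$ vanishes there. Hence $|\bar\xi-\nabla\ell|\le C\min(E_1,\kappa)$. For $y=u_n-\ell$, the inequality of Poincaré or of Friedrichs now yields, with norms over $\Omega'$,
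$$s^{-1}\|\nabla y\|_2+s^{-2}\|y\|_2\le CE_1,\qquad \|\nabla y\|_\infty+s^{-1}\|y\|_\infty\le C\kappa .$$

Let $0\le\eta\le1$ be a standard cutoff, equal to $1$ on $B(z,s)$ and supported in $B(z,2s)$. Then $\eta y\in X$, and $v=I_n(\eta y)\in V_n$ vanishes outside $B(z,s')$. By (2.7),
$$\|D^2v-\eta D^2u_n\|_2+\|v\|_{H^1}\le CE_1,\qquad \|\nabla v\|_\infty\le C\kappa .$$
Therefore (2.3) and (2.4) give
$$\|L_nv+\eta A_n:D^2u_n\|_2\le C(E_1+\kappa E),\qquad |Pu_n-f_n+A_n:D^2u_n|\le CF_n .$$
Insert $v$ in (1.2), and write $\|F_n\|$ for the norm in $L^2(\Omega')$. We obtain
$$\int\eta\,|A_n:D^2u_n|^2\le CE\|F_n\|+C(E+\|F_n\|)(E_1+\kappa E).$$
By (2.5) applied to $\eta y$, the left side of (2.8) is at most $C\int\eta|A_n:D^2u_n|^2+CE_1^2$. Young's inequality now proves (2.8).

*4°. Regularity where the energy is small.* We use Gehring's lemma in the form of Giaquinta and Modica ($^{(15)}$, Ch. V, Proposition 1.1); a covering argument passes from cubes to discs. Denote means by $\langle\cdot\rangle$. For each $\Lambda'>1$ there is $\theta>0$ with the following property. Suppose that nonnegative $w\in L^2$ and $F\in L^p$ satisfy
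$$\langle w^2\rangle_{B(z,s)}\le\theta\langle w^2\rangle_{B'}+C_1\langle w\rangle_{B'}^2+C_1\langle F^2\rangle_{B'}$$
whenever $B'=B(z,\Lambda's)\subset B(z_0,2\rho)$. Then, for $2<q\le q_1$,
$$\langle w^q\rangle_{B(z_0,\rho)}^{1/q}\le C\langle w^2\rangle_{B(z_0,2\rho)}^{1/2}+C\langle F^q\rangle_{B(z_0,2\rho)}^{1/q},$$
where $q_1\in(2,p]$ and $C$ depend only on $\Lambda',C_1,p$.

Extend $|D^2u_n|$ and $F_n$ by zero. A disc of radius $s$ which meets $\Omega$ lies in a disc of radius $2s$ centred in $\Omega$. So (2.8) gives the hypothesis of the lemma with $\Lambda'=2\Lambda+1$, once $\kappa$ is small enough. Fix such a $\kappa$, and lower $p$ to $q_1$. Together with Morrey's inequality we obtain the following. If $z\in\bar\Omega$, $2\rho\le\rho_0$ and $\operatorname{osc}_{\Omega(z,2\rho)}\nabla u_n\le\kappa$, then
$$\operatorname*{osc}_{\Omega(z,\rho)}\nabla u_n+\rho^\sigma\|D^2u_n\|_{L^p(\Omega(z,\rho))}\le C_2\big(\|D^2u_n\|_{L^2(\Omega(z,2\rho))}+\rho^\sigma\|F_n\|_p\big). \tag{2.9}$$

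We next remove the hypothesis on the oscillation. Put $\varepsilon_0=\kappa/(16C_2)$. Let $x_0\in\bar\Omega$ and $R\le\rho_0$, and suppose that
$$\|D^2u_n\|_{L^2(\Omega(x_0,R))}+R^\sigma\|F_n\|_p\le\varepsilon_0. \tag{2.10}$$
For $z\in\bar\Omega\cap B(x_0,R)$ put $d(z)=R-|z-x_0|$, and set
$$\Theta(t)=\sup_z\ \operatorname*{osc}_{\Omega(z,td(z))}\nabla u_n .$$
If $t\le1/4$ and $\Theta(t)\le\kappa$, then (2.9) gives $\Theta(t/2)\le\kappa/16$. Any two points of $\Omega(z,2td(z))$ are joined in this set by a segment of length less than $4td(z)$, on which $d\ge d(z)/2$. Dividing the segment into 16 equal parts gives $\Theta(2t)\le16\,\Theta(t/2)\le\kappa$.

Since $\nabla u_n$ is uniformly continuous, $\Theta(2^{-j})\le\kappa$ for some $j$, which may depend on $n$. By induction $\Theta(1/2)\le\kappa$. Thus (2.10) implies
$$\|D^2u_n\|_{L^p(\Omega(x_0,R/4))}\le CR^{-\sigma}. \tag{2.11}$$

*5°. Passage to the limit.* From any subsequence we can extract another along which $u_n\rightharpoonup u$ in $X$, $u_n\to u$ in every $W^{1,s}$ with $s<\infty$, and $\nabla u_n\to\nabla u$ almost everywhere. We may also assume that $|D^2u_n|^2dx$ converges weakly to a measure $\nu$ on $\bar\Omega$. Put
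$$G=A(x,\nabla u),\qquad L=P'(u),\qquad r=Pu-f.$$
By (2.3) and dominated convergence,
$$r_n-r=-A_n:D^2(u_n-u)+o(1)\quad\text{in }L^2. \tag{2.12}$$
In particular $r_n\rightharpoonup r$. By (2.4),
$$\|L_nv\|_2\le C_q\|v\|_{W^{2,q}},\qquad v\in Y_q,\quad q>2. \tag{2.13}$$

The set $S=\{x\in\bar\Omega:\nu(\{x\})\ge\varepsilon_0^2/4\}$ is finite. At a point $x_0\notin S$, condition (2.10) holds for some $R$ and all large $n$. Hence, on compact subsets of $\bar\Omega\setminus S$, the sequence $u_n$ is bounded in $W^{2,p}$ and converges in $C^1$.

Let $\eta\ge0$ be smooth and vanish near $S$. Choose $y_n\in V_n$ with $y_n\to\eta u$ in $W^{2,p}$, and put $v_n=I_n(\eta u_n)-y_n$. By (2.6), $v_n=\eta(u_n-u)+o(1)$ in $W^{2,p}$. Also $\eta(u_n-u)\to0$ in $C^1$. So (2.4), (2.12) and (2.13) give
$$L_nv_n=\eta(r_n-r)+o(1)\quad\text{in }L^2.$$
Now (1.2) gives $(r_n,\eta(r_n-r))\to0$, and hence $\int\eta|r_n-r|^2\to0$. By (2.12) and (2.5), $u_n\to u$ in $H^2$ away from $S$.

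For $2<q\le p$, let $Z_q$ be the set of $v\in Y_q$ that are constant near each point of $S$. For such $v$, the strong convergence just proved gives $L_nv\to Lv$ in $L^2$. Together with (2.13), step 2° and (1.2), this yields
$$\operatorname{dist}_{L^2}(Lv,T_n)\to0,\qquad (r,Lv)=0\qquad(v\in Z_q). \tag{2.14}$$
It remains to prove that $LZ_q$ is dense in $L^2$ for some $q$. So far we know only that $G\in H^1\cap L^\infty$ near $S$, which is not enough for (a).

*6°. The equation for $r$.* Let $\eta$ be smooth and vanish near $S$. By a convex combination of $G$ and $\mu I$, construct an elliptic $\tilde G\in W^{1,p}$ equal to $G$ near $\operatorname{supp}\eta$. Put $\tilde L=-\operatorname{div}(\tilde G\nabla\,\cdot)$. For $v\in Y_p$ we have $\eta v\in Z_p$ and
$$L(\eta v)=\eta\tilde Lv-(G+G^T)\nabla\eta\cdot\nabla v-v\operatorname{div}(G\nabla\eta)+b_u\eta v.$$
Thus (2.14) gives $|(\eta r,\tilde Lv)|\le C\|v\|_{H^1}$. By the Lax–Milgram theorem there is $z\in H_0^1$ with
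$$(\eta r,\tilde Lv)=\int\tilde G\nabla v\cdot\nabla z=(z,\tilde Lv)\qquad(v\in Y_p).$$
By (a), $\eta r=z\in H^1_0$.

We may therefore integrate by parts in (2.14):
$$\int\big(G\nabla\psi\cdot\nabla r+b_u\psi r\big)=0. \tag{2.15}$$
This holds for $\psi\in C_c^\infty(\Omega)$ constant near each point of $S$. By density it also holds for $\psi\in H_0^1$ vanishing near $S$.

*7°. Removal of the singular points.* Move a point of $S$ to the origin. Near it, $\Omega$ coincides with a cone $\Gamma$, which is the plane, a half-plane, or a sector of opening less than $\pi$. Put
$$\Gamma_k=\Gamma\cap\{2^{-k-1}<|x|<2^{-k}\},\qquad t_k=\|D^2u\|_{L^2(\Gamma_k)}\quad(k\ge k_0),$$
with $k_0$ large. Testing (2.15) with $r$ times a squared cutoff gives
$$2^{-k}\|\nabla r\|_{L^2(\Gamma_k)}\le C\|r\|_{L^2(\Gamma_{k-1}\cup\Gamma_k\cup\Gamma_{k+1})}. \tag{2.16}$$

Choose $0<\beta<\sigma/2$. If $\Gamma$ is a sector, its images under the maps $\bar G_s^{-1/2}$, for constant elliptic $\bar G$, have openings at most some $\omega_1<\pi$. In this case we also require $\beta<\pi/\omega_1-1$. We shall prove
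$$t_k\le C2^{-\beta k}. \tag{2.17}$$

*An identity of Pohozaev type.* Put
$$w=x\cdot\nabla u-u,\qquad \Phi=f-b(x,u)\in L^p,\qquad e=(x\cdot\partial_xa)(x,\nabla u).$$
Then $|e|\le C|x|(1+|\nabla u|)$. The function $w$ belongs to $H^1$ and vanishes on $\partial\Gamma$ near the origin. We have
$$(x\cdot\nabla)[a(x,\nabla u)]=G\nabla w+e,\qquad -\operatorname{div}a(x,\nabla u)=r+\Phi.$$
Taking the divergence of the first relation in the sense of distributions, we find
$$\int(G\nabla w+e)\cdot\nabla\varphi=-\int(r+\Phi)(\varphi+x\cdot\nabla\varphi),\qquad\varphi\in H^1_0. \tag{2.18}$$

Let $\chi$ be smooth, with $\chi=1$ for $|x|\le1/2$ and $\chi=0$ for $|x|\ge1$. Put $\chi_k(x)=\chi(2^kx)$ and
$$J_k=\int_{\Gamma_k}\Big(r\,G\nabla w\cdot\nabla\chi_k-w\,G\nabla\chi_k\cdot\nabla r+\tfrac12r^2\,x\cdot\nabla\chi_k\Big).$$
Let $\zeta=\chi_k-\chi_{k+1}$. Take $\varphi=\zeta r$ in (2.18) and $\psi=\zeta w$ in (2.15), and subtract. Since $\int r\,(\zeta r+x\cdot\nabla(\zeta r))=\frac12\int r^2\,x\cdot\nabla\zeta$, we obtain
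$$J_k-J_{k+1}=-\int(e+\Phi x)\cdot\nabla(\zeta r)-\int\Phi\zeta r+\int b_u\zeta wr=O(2^{-\sigma k}). \tag{2.19}$$
For the last bound we used (2.16) and the estimates
$$\|e+\Phi x\|\le C\rho^{1+\sigma},\qquad\|\Phi\|\le C\rho^\sigma,\qquad\|w\|\le C\rho\qquad\text{in }L^2(\Omega(0,\rho)).$$

By Poincaré's inequality there are affine functions $\ell_k$, vanishing on $\partial\Gamma$, such that
$$\hat U_k(y)=2^k(u-\ell_k)(2^{-k}y)\quad\text{satisfies}\quad\|\hat U_k\|_{H^2(\Gamma_0)}\le Ct_k.$$
Put $\hat R_k(y)=2^{-k}r(2^{-k}y)$ and $G_k(y)=G(2^{-k}y)$. With $W=y\cdot\nabla U-U$, define
$$\mathcal J(U,R,G)=\int_{\Gamma_0}\Big(R\,G\nabla W\cdot\nabla\chi-W\,G\nabla\chi\cdot\nabla R+\tfrac12R^2\,y\cdot\nabla\chi\Big).$$
A change of variables gives
$$J_k=\mathcal J(\hat U_k,\hat R_k,G_k)+\ell_k(0)\int G\nabla\chi_k\cdot\nabla r .$$

At a boundary point $\ell_k(0)=0$. At an interior point $\ell_k(0)$ is bounded, because it is the mean of $\ell_k$ over $\Gamma_k$, where $u$ and $u-\ell_k$ are uniformly bounded. In that case the last integral is $O(2^{-k})$, by (2.15) with $\psi=\chi_k$.

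Moreover $\hat U_k\to0$ in $H^2(\Gamma_0)$, and $\hat R_k\to0$ in $H^1(\Gamma_0)$ by (2.16). Thus $J_k\to0$, and summation of (2.19) gives
$$\mathcal J(\hat U_k,\hat R_k,G_k)=O(2^{-\sigma k}). \tag{2.20}$$

*Rescaling.* Suppose that (2.17) fails, so that $t_{m_j}2^{\beta m_j}\to\infty$ for some $m_j$. Let $k_j\ge k_0$ maximize $t_k2^{-\beta|k-m_j|}$, and put $\tau_j=t_{k_j}$. By the triangle inequality,
$$t_k\le\tau_j2^{\beta|k-k_j|}\quad(k\ge k_0),\qquad \tau_j2^{\beta k_j}\ge t_{m_j}2^{\beta m_j}\to\infty. \tag{2.21}$$
In particular $k_j\to\infty$. Put $U_j=\hat U_{k_j}/\tau_j$ and $R_j=\hat R_{k_j}/\tau_j$. The bounds and limits below hold on each set $\Gamma\cap\{s^{-1}<|y|<s\}$.

By (2.21) and Poincaré's inequality, $U_j$ is bounded in $H^2$. Since $g-f\in L^p$ and $2^{-\sigma k_j}/\tau_j\to0$, formula (2.3) gives
$$R_j=-G_{k_j}:D^2U_j+o(1)\quad\text{in }L^2.$$
By (2.16), $R_j$ is then bounded in $H^1$. Finally $\nabla G_{k_j}\to0$ in $L^2$, because $G\in H^1$.

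Along a subsequence, therefore, $G_{k_j}$ tends almost everywhere to a constant elliptic matrix $\bar G$, while $U_j\rightharpoonup U$ in $H^2$ and $R_j\rightharpoonup R$ in $H^1$. Using also (2.15), we obtain
$$-\bar G:D^2U=R,\quad \bar G:D^2R=0\quad\text{in }\Gamma\setminus\{0\},\qquad U=R=0\quad\text{on }\partial\Gamma\setminus\{0\}.$$
Furthermore,
$$G_{k_j}:D^2(U_j-U)=R-R_j+(\bar G-G_{k_j}):D^2U+o(1)\to0\quad\text{in }L^2.$$
Apply (2.5), on the intersection of $\Gamma$ with a large square, to $U_j-U$ times a cutoff. This shows that $U_j\to U$ strongly in $H^2$. From (2.20), (2.21) and $2\beta<\sigma$ we conclude that
$$\|D^2U\|_{L^2(\Gamma_0)}=1,\qquad \mathcal J(U,R,\bar G)=0, \tag{2.22}$$
$$\|R\|_{L^2(\Gamma_m)}+\|D^2U\|_{L^2(\Gamma_m)}\le C2^{\beta|m|}\qquad(m\in\mathbb Z). \tag{2.23}$$

*The limit problem.* The skew part $\bar G_a$ of $\bar G$ contributes $\int\bar G_a\nabla(RW)\cdot\nabla\chi=0$ to $\mathcal J$. After a linear change of variables we may therefore take $\bar G=I$. This multiplies $\mathcal J$ by a positive constant and preserves (2.23). The new $\chi$ still has compact support and equals $1$ near the origin, and the integral defining $\mathcal J$ may be taken over all of $\Gamma$.

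Expand the harmonic function $R$ in a Fourier series in the polar angle. The radial factors are $|y|^\lambda$, with $\lambda\in\mathbb Z$ in the plane or half-plane, and with $\lambda=\pm i\pi/\omega$, $i=1,2,\dots$, in a sector of opening $\omega$. In the plane $\log|y|$ also occurs. The bound (2.23) excludes the logarithm and all exponents with $|\lambda+1|>\beta$. Hence
$$R=\frac{\mathbf c\cdot y}{|y|^2},$$
where $\mathbf c$ is normal to the boundary in a half-plane, and $\mathbf c=0$ in a sector of opening less than $\pi$.

The function $Q=U+\frac12(\mathbf c\cdot y)\log|y|$ is harmonic and vanishes on $\partial\Gamma$. Its second radial derivative obeys the bound in (2.23). In its Fourier expansion this leaves only the constant term and the exponent $\lambda=1$. So $Q$ is affine, and $W=-\frac12\mathbf c\cdot y-Q(0)$.

The field $\mathbf Z=R\nabla W-W\nabla R+\frac12R^2y$ is divergence free, and its normal component vanishes on $\partial\Gamma$. On the unit circle,
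$$\mathbf Z\cdot y=-\tfrac12(\mathbf c\cdot y)^2-Q(0)\,\mathbf c\cdot y .$$
The last term integrates to zero in the plane, and $Q(0)=0$ in the other cases. Thus
$$0=\int_\Gamma\mathbf Z\cdot\nabla\chi=\tfrac12\int_{\Gamma\cap\{|y|=1\}}(\mathbf c\cdot y)^2\,ds .$$
Hence $\mathbf c=0$ and $U$ is affine, contrary to (2.22). This proves (2.17).

*8°. Conclusion.* By (2.3) and (2.17), $\|r\|_{L^2(\Gamma_k)}\le C2^{-\beta k}$. Then (2.16) and Sobolev's inequality give
$$\|r\|_{L^q(\Gamma_k)}\le C2^{(1-2/q-\beta)k}.$$
Away from $S$, the function $r$ belongs to $H^1$. Hence $r\in L^q(\Omega)$ for some $q\in(2,p]$. By (b), $u\in Y_q$, and so $G\in W^{1,q}$. By (a), $LY_q=L^q$.

For $v\in Y_q$ and small $\varepsilon$, put
$$v_\varepsilon=v-\sum_{z\in S}\chi\Big(\frac{x-z}{\varepsilon}\Big)\big(v-v(z)\big).$$
Then $v_\varepsilon\in Z_q$, since $v(z)=0$ at boundary points. As $v$ is Lipschitz, (2.4) shows that $L(v-v_\varepsilon)$ is bounded in $L^2$. Its support shrinks to $S$, so $Lv_\varepsilon\rightharpoonup Lv$. The subspace $LZ_q$ is therefore weakly dense in $L^2$, and hence dense.

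Now (2.14) gives $r=0$. So $u$ solves (2.1), and the solution is unique by (B). Relation (2.14) also gives $\Pi_nw\to w$ for every $w\in L^2$. This convergence is uniform on the unit ball of $H^1_0$, which is compact in $L^2$. Hence $\delta_n\to0$. Finally $\Pi_nr_n=\Pi_n(f_n-f)\to0$, so (A′) holds. We started from an arbitrary subsequence, so these conclusions hold for the whole sequence. ∎

The proof leaves open the possibility that the residual concentrates at finitely many points. Below a fixed level this cannot happen, and the system (1.2) then singles out the minimizer.

**Theorem 3.** *In the setting of Theorem 2 there is $\varepsilon_*>0$, depending only on $\Omega,a,b,p,\vartheta$, with the following property. For each $f\in L^p$ and all sufficiently large $n$, the system (1.2) has exactly one solution $u_n$ with $\|Pu_n-f\|_2\le\varepsilon_*$. It is the global minimizer of the residual on $V_n$. Moreover $u_n\to u$ in $H^2$ and in $C^1(\bar\Omega)$, and, with $C$ independent of $n$,*
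$$\|u-u_n\|_{H^2}\le C\inf_{v\in V_n}\|u-v\|_{H^2}.$$

**Proof.** We keep the lowered value of $p$. Let $w$ range over a bounded subset of $Y_p$, and let $v\in X$. By (2.3) and Hölder's inequality,
$$\|Pv-Pw+A(x,\nabla v):D^2(v-w)\|_2\le C\|v-w\|_{W^{1,s}},\qquad \frac1s=\frac12-\frac1p .$$
For any $\varepsilon>0$, the right side is at most $\varepsilon\|v-w\|_{H^2}+C_\varepsilon\|v-w\|_{H^1}$. With (2.5) and (B) this gives
$$C^{-1}\|v-w\|_{H^2}\le\|Pv-Pw\|_2\le C\|v-w\|_{H^2}. \tag{2.24}$$
By (b), $u\in Y_p$. Taking $w=u$ in (2.24), we see that global minimizers satisfy the stated error bound. By step 2°, their residuals tend to zero.

Put $\varepsilon_*=\varepsilon_0/(4C_0)$, and let $u_n$ be any solutions of (1.2) with $\|r_n\|_2\le\varepsilon_*$. Along a subsequence chosen as in step 5°, relations (2.5) and (2.12), with $r=0$, give
$$\limsup\|D^2(u_n-u)\|_2\le\varepsilon_0/4.$$
Every atom of $\nu$ therefore has mass at most $\varepsilon_0^2/16$, and $S$ is empty. Since the initial subsequence was arbitrary, the whole sequence is bounded in $W^{2,p}$ and converges to $u$ in $H^2$ and $C^1$. By interpolation, $r_n\to0$ in $L^q$ for a fixed $q\in(2,p)$.

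Suppose that for infinitely many $n$ there is a second such solution $\bar u_n\ne u_n$, with residual $\bar r_n$ and differential $\bar L_n$. Put $z=u_n-\bar u_n$. Inserting $z$ in both systems gives
$$\|r_n-\bar r_n\|_2^2=(r_n-\bar r_n,\ r_n-\bar r_n-L_nz)+(\bar r_n,\ (\bar L_n-L_n)z).$$
Both sequences are bounded in $C^1$, and $r_n-\bar r_n=\int_0^1P'(\bar u_n+tz)z\,dt$. By (2.4), the second factor in each scalar product on the right is therefore bounded pointwise by $C\Psi$, where
$$\Psi=(|z|+|\nabla z|)\,|D^2z|+(|z|+|\nabla z|)^2\,(1+|D^2u_n|).$$
The inequalities of Hölder and Sobolev give
$$\|\Psi\|_2\le C\|z\|_{C^1}\|z\|_{H^2},\qquad \|\Psi\|_{q/(q-1)}\le C\|z\|_{H^2}^2 .$$
By (2.24),
$$\|z\|_{H^2}^2\le C\big(\|z\|_{C^1}+\|\bar r_n\|_q\big)\|z\|_{H^2}^2 .$$
The factor in parentheses tends to zero. Hence $z=0$ for large $n$, a contradiction. ∎

Our second example shows that the finite elements in Theorem 2 cannot be replaced by an arbitrary coordinate system complete in $X$, even for smooth $f$.

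Take $b=0$ and $a(\xi)=(\alpha(\xi_1),\xi_2)$. Here $\alpha$ is smooth, $1\le\alpha'\le3$, $\alpha''$ is bounded, and $\alpha'(t)=2+t$ for $|t|\le1/2$. Then (2.2) holds. Choose disjoint discs $B_j\Subset\Omega$ with centres $z_j$, $j\ge0$. A logarithmic cutoff gives functions $v_j\in C_c^\infty(B_j)$ and discs $B(z_j,s_j)\Subset B_j$ such that
$$\|v_j\|_{H^2}\le8^{-j},\qquad v_j=(x-z_j)_1\ \text{ on }B(z_j,s_j).$$
Fix a nonzero $\phi\in C_c^\infty(B(0,1))$ with $|\nabla\phi|\le1/2$, and put
$$w_j=2^{-j}s_j\,\phi\Big(\frac{x-z_j}{s_j}\Big),\qquad w=\sum_{j\ge0}w_j\in X\cap W^{1,\infty}.$$

Let $f=t\,P'(w)w_0\in C_c^\infty(B_0)$, and define on $X\cap W^{1,\infty}$ the linear functional
$$\lambda(v)=(Pw-f,\,P'(w)v).$$
We have $\lambda(w)=(Pw,P'(w)w)-t\|P'(w)w_0\|_2^2$, and $P'(w)w_0\ne0$ by coercivity. Choose $t$ so that $\lambda(w)=0$.

For $j\ge1$, the residual $Pw-f$ vanishes in $B_j\setminus B(z_j,s_j)$. In $B(z_j,s_j)$ we have $P'(w)v_j=-\partial_{11}w_j$. Hence
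$$\lambda(v_j)=\int\Big(\alpha'(\partial_1w_j)(\partial_{11}w_j)^2+(\partial_{12}w_j)^2\Big)\ge4^{-j}\|\partial_{11}\phi\|_2^2 .$$
Thus $\lambda$ is unbounded in the $H^2$ norm, and its kernel is dense in $X$. Choose in this kernel a linearly independent system $\varphi_1=w,\varphi_2,\dots$ which is complete in $X$, and let $V_n$ be the span of its first $n$ elements.

By (2.24), the global minimizers on $V_n$ converge to the solution in $H^2$. Nevertheless $u_n=w$ solves (1.2) for every $n$, with the same nonzero residual.

We have not decided whether Theorem 2 extends to three dimensions or to $p=2$, nor whether the set $S$ can actually be nonempty for Argyris elements. The first-order and discontinuous formulations of $^{(3-7)}$ are not covered by Theorems 2 and 3.
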